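\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\bX}{\mathbf X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\oN}{o_{\cN}(1)}

\title{Strong Convergence for Random Matrices with Independent Rows}
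\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider \(n\times n\) random matrices \(X_{1,n},\ldots,X_{d,n}\) whose
concatenation has independent rows.  Entries in the same row may be dependent,
and the rows may have different laws.  We characterize when this tuple behaves
as a free circular family relative to all bounded deterministic matrices.  By
this we mean that every fixed \(*\)-polynomial with matrix coefficients has
asymptotically the normalized trace of the free model and, if self-adjoint,
has no outliers.  The criterion consists of two conditions of degree two and
assumes no moments.  Suppose in addition that the rows, multiplied by
\(\sqrt n\), are centered and isotropic, with uniformly bounded marginal
moments of some order \(p>2\).  Then a single necessary and sufficient
condition remains: each bounded quadratic form is within \(o(n)\) of its mean
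on all these rows at once.  Both results hold in probability and also with
summable error probabilities.  They give almost-sure strong convergence for
isotropic log-concave rows and for rows of \(12\)-wise independent signs, and
they contain the fourth-moment theorem of Xiang and Zhang for i.i.d.\ entries.
The proof reveals the rows in finitely many blocks and follows the inertia of
a linear pencil.
\end{abstract}

\section{Introduction}

Let \(X_n=(X_{1,n},\ldots,X_{d,n})\) be a tuple of \(n\times n\) random
matrices, and let \(c=(c_1,\ldots,c_d)\) be a free circular family.  For
independent Ginibre matrices, Voiculescu~\cite{V91} showed that the normalized
trace of each \(*\)-polynomial \(Q(X_n)\) tends to the trace of \(Q(c)\).  The
convergence is called strong when also
\[
 \|Q(X_n)\|\longrightarrow\|Q(c)\|
\]
for every \(Q\).  Xiang and Zhang~\cite{XZ} proved almost-sure strong
convergence for the corners of independent arrays of centered i.i.d.\ entries
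with finite fourth moment.  They list deterministic backgrounds and
correlations between the arrays among the cases left open.  Here we allow
both, and we give up independence within each row.  For the resulting class we
find a necessary and sufficient condition for strong freeness from all bounded
deterministic matrices.

The Gaussian strong limits are due to Haagerup and Thorbj\o rnsen~\cite{HT}
and Schultz~\cite{Sch}, and Male~\cite{Male} added deterministic matrices.
Wigner matrices with four moments were treated by Anderson~\cite{And} and,
together with deterministic matrices, by Belinschi and Capitaine~\cite{BC};
see~\cite{BBCC} for non-Hermitian i.i.d.\ matrices.  The results of Bandeira,
Boedihardjo and van Handel~\cite{BBvH} and of Brailovskaya and van
Handel~\cite{BvH} allow dependent entries.  They apply to Gaussian matrices
and to sums of independent matrices of small norm, and~\cite{BvH} is the
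comparison tool of~\cite{XZ}.

Dependence along a whole row has been studied mainly for the single polynomial
\(X^*X\).  Concentration of quadratic forms governs its limiting spectral
distribution, as shown by Bai and Zhou~\cite{BZ} and Yaskov~\cite{Yas}.
Chafa\"i and Tikhomirov~\cite{CT} obtained its spectral edges under tail bounds
for projections of every rank.  Recent local laws assume concentration of
quadratic forms at the optimal scale~\cite{FMPW,MM}.  These works use the fact
that \(X^*X\) is a sum of independent rank-one matrices.  A general polynomial,
such as \(X_1X_2-X_2X_1^*\), has no such structure.

Linearization does produce a sum of independent matrices, one for each row.
Each summand has norm of order one, however, so the error terms in~\cite{BvH}
do not vanish.  We therefore make no Gaussian comparison.  We divide the rows
into a large fixed number of blocks and reveal one block at a time.  The
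unrevealed rows are replaced by a deterministic matrix supplied by free
subordination~\cite{Bia,V00}.  At each stage, trace convergence confines the
possible outliers to a subspace of dimension \(o(n)\).  This subspace is
independent of the next block, so two estimates of degree two describe the
action of that block on it.  A Schur complement then shows that, up to a small
correction, no eigenvalue crosses the gap.

The idea of moving a spectral barrier while adding independent terms comes
from Batson, Spielman and Srivastava~\cite{BSS}, and its random versions are
in~\cite{SV,CT}.  Those arguments use rank-one updates and a trace potential.
Ours uses blocks of macroscopic rank and counts positive eigenvalues.  It
therefore works in the interior gaps of an indefinite pencil, which is what
linearization requires.

Of the two estimates of degree two, one concerns individual rows and the other
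concerns small subspaces.  For centered isotropic rows with marginal moments
of order \(p>2\), we deduce the second from the first.  This step rests on the
covariance estimate of Tikhomirov~\cite{Tik}.  No earlier strong convergence
theorem for random matrices is used.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} contains
the results.  Section~\ref{sec:inputs} proves three deterministic lemmas.
Section~\ref{sec:criterion} proves the general criterion.
Section~\ref{sec:removal} treats isotropic rows and proves the corollaries.
Section~\ref{sec:discussion} describes the limitations.

\section{Preliminaries}\label{sec:prelim}

We write \(M_n=M_n(\C)\) and \(\tr\) for the normalized trace.  Matrix norms
are operator norms, projections are orthogonal, and a contraction is a matrix
of norm at most one.  Adjoint variables are suppressed in the notation for
\(*\)-polynomials, and the index \(n\) is often omitted.

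\subsection{Modes of convergence}\label{sec:modes}

Fix \(\cN\) to be either the space \(c_0\) of null sequences or the space
\(\ell^1\) of summable sequences.  A sequence of events holds \emph{with high
probability} (w.h.p.) if its sequence of failure probabilities lies in
\(\cN\).  We write \(Y_n=\oN\) if, for each \(\varepsilon>0\), one has
\(\|Y_n\|\leq\varepsilon\) w.h.p.  For \(\cN=c_0\) this is convergence in
probability.  For \(\cN=\ell^1\) it is, by the Borel--Cantelli lemmas,
almost-sure convergence under every coupling of the sizes \(n\).

Suppose that a statement holds w.h.p.\ for every deterministic sequence of
admissible parameters.  Choosing parameters that attain at least half of the
supremal failure probability, we see that this supremum also lies in \(\cN\).
The statement therefore remains true for random admissible parameters that are
independent of the rows it involves.  We call this \emph{conditioning}.

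\subsection{The free model}

Let \(c=(c_1,\ldots,c_d)\) be a free circular family of unit variance.  Let
\((\mathcal A_n,\tau)\) be the reduced free product of \((M_n,\tr)\) with the
unital \(C^*\)-algebra of \(c\).  Its trace is faithful.  We use two standard
facts about its Fock space realization~\cite{Shl}.  First, in a larger
\(C^*\)-algebra,
\begin{equation}\label{eq:fock}
 c_\kappa=\ell_\kappa+\ell_{d+\kappa}^*,
 \qquad
 \ell_j^*A\ell_k=\delta_{jk}\tr(A)\,1\quad(A\in M_n).
\end{equation}
Second, for a word \(w\) in the letters \(c_\lambda,c_\lambda^*\) and elements
of \(M_n\),
\begin{equation}\label{eq:SD}
 \tau(c_\kappa w)=\sum_{w=w_1c_\kappa^*w_2}\tau(w_1)\tau(w_2),
\end{equation}
and the same holds with \(c_\kappa\) and \(c_\kappa^*\) exchanged.

For a coefficient size \(q\), we regard \(M_q\) and \(\mathcal A_n\) as
commuting subalgebras of \(M_q\otimes\mathcal A_n\).  The partial trace is
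\(\cE=\mathrm{id}\otimes\tau\colon M_q\otimes\mathcal A_n\to M_q\).  Given
\(B_1,\ldots,B_d\in M_q\), put
\[
 \Lambda(x)=\sum_{\kappa=1}^d
 \bigl(B_\kappa\otimes x_\kappa+B_\kappa^*\otimes x_\kappa^*\bigr).
\]

\subsection{Inertia}

For a self-adjoint matrix \(H\), let \(n_+(H)\) be the number of its positive
eigenvalues.  This number is monotone in the operator order and is invariant
under \(H\mapsto U^*HU\) for invertible \(U\).  If a diagonal block of \(H\) is
invertible, then \(n_+(H)\) is the sum of the values of \(n_+\) on that block
and on its Schur complement.

\section{Model and main result}\label{sec:model}

\begin{definition}[The independent-row model]\label{def:model}
Fix \(d\geq1\).  For each \(n\), let \(\xi_1,\ldots,\xi_n\) be independent
random row vectors in \(\C^{dn}\), whose laws may depend on \(n\) and on the
row.  Define \(X_n=(X_{1,n},\ldots,X_{d,n})\) by requiring that the
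\(n\times dn\) matrix
\[
 \bX=[\,X_{1,n}\ \cdots\ X_{d,n}\,]
\]
have rows \(\xi_i/\sqrt n\).
\end{definition}

A \emph{background} is a sequence \(D_n\) of tuples of deterministic matrices
in \(M_n\), with fixed length and uniformly bounded norms.

\begin{definition}[Strong circularity]\label{def:circular}
The tuple \(X_n\) is \emph{strongly circular} if the following holds for every
background \(D_n\), every \(q\geq1\), and every fixed \(*\)-polynomial \(Q\)
with coefficients in \(M_q\).  First,
\begin{equation}\label{eq:trace}
 (\tr\otimes\tr)\,Q(X_n,D_n)-(\tr\otimes\tau)\,Q(c,D_n)=\oN.
\end{equation}
Second, if \(Q=Q^*\), then for every \(\varepsilon>0\),
\begin{equation}\label{eq:inclusion}
 \spn Q(X_n,D_n)\subseteq\spn Q(c,D_n)+[-\varepsilon,\varepsilon]
 \qquad\text{w.h.p.}
\end{equation}
\end{definition}

Our criterion consists of a row condition and a subspace condition.
\begin{enumerate}
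\item[(R)] For every deterministic sequence of contractions \(A\in M_{dn}\),
\[
 \frac1n\max_{1\leq i\leq n}\bigl|\xi_iA\xi_i^*-\Tr A\bigr|=\oN.
\]
\item[(S)] For every \(\varepsilon>0\) there is \(\rho>0\) such that, for all
deterministic sequences of contractions \(A\in M_n\) and projections
\(\Pi\in M_{dn}\) of rank at most \(\rho n\),
\[
 \|\Pi(\bX^*A\bX-\tr A)\Pi\|\leq\varepsilon\qquad\text{w.h.p.}
\]
\end{enumerate}

\begin{theorem}[Criterion for independent rows]\label{thm:main}
In the independent-row model, and for either choice of \(\cN\), the following
are equivalent.
\begin{enumerate}
\item[(1)] The tuple \(X_n\) is strongly circular.
\item[(2)] For every background and every scalar \(*\)-polynomial \(Q\) of
degree at most two in the random matrices,
\((\|Q(X_n,D_n)\|-\|Q(c,D_n)\|)_+=\oN\).
\item[(3)] Conditions \textup{(R)} and \textup{(S)} hold.
\end{enumerate}
\end{theorem}

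\begin{theorem}[Isotropic rows with more than two moments]\label{thm:moments}
In the independent-row model, suppose that there are \(p>2\) and
\(M<\infty\) such that
\begin{equation}\label{eq:moments}
 \E\xi_i=0,\qquad\E|\xi_iv|^2=1,\qquad\E|\xi_iv|^p\leq M
\end{equation}
for all \(n\), all \(i\), and all unit vectors \(v\in\C^{dn}\).  Then, for
either choice of \(\cN\), the tuple \(X_n\) is strongly circular if and only if
\textup{(R)} holds.
\end{theorem}

Strong circularity implies strong convergence in the usual sense.

\begin{corollary}[Strong limits]\label{cor:strong}
Let \(X_n\) be strongly circular.  Let \(D_n\), possibly empty, converge
strongly to a tuple \(D\) in a \(C^*\)-probability space with faithful trace,
and take \(c\) free from \(D\).  Then for every fixed \(*\)-polynomial \(Q\)
with matrix coefficients,
\[
 \|Q(X_n,D_n)\|\longrightarrow\|Q(c,D)\|,
 \qquad
 (\tr\otimes\tr)\,Q(X_n,D_n)\longrightarrow(\tr\otimes\tau)\,Q(c,D)
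\]
in probability.  If \(\cN=\ell^1\), then under any coupling of the sizes these
limits hold for all \(Q\) on one event of probability one.
\end{corollary}

\begin{corollary}[Dependent entries]\label{cor:examples}
In the independent-row model, \(X_n\) is strongly circular in each of the
following cases.
\begin{enumerate}
\item[(1)] Each \(\xi_i\) is a centered isotropic log-concave vector in
\(\mathbb R^{dn}\), and \(\cN=\ell^1\).
\item[(2)] The coordinates of each \(\xi_i\) are \(k\)-wise independent uniform
signs, where \(k=8\) for \(\cN=c_0\) and \(k=12\) for \(\cN=\ell^1\).
\end{enumerate}
\end{corollary}

\begin{corollary}[Four moments and correlated arrays]\label{cor:iid}
Let \((\zeta_{ij})_{i,j\geq1}\) be i.i.d.\ copies of a centered row vector
\(\zeta\in\C^d\) with \(\E\zeta^*\zeta=I_d\) and \(\E\|\zeta\|^4<\infty\).  Put
\(X_{\kappa,n}=n^{-1/2}(\zeta_{ij}(\kappa))_{i,j\leq n}\).  Then the
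almost-sure conclusion of Corollary~\ref{cor:strong} holds for this coupling.
\end{corollary}

After rescaling the variances, the main theorem of~\cite{XZ} is the case of
Corollary~\ref{cor:iid} in which \(\zeta\) has independent coordinates and the
background is empty.

\subsection{Scope of the assumptions}

We give two examples with \(d=1\).  The first shows that (S) cannot be dropped
from Theorem~\ref{thm:main}.  It also shows that the moment of order \(p\) in
Theorem~\ref{thm:moments} cannot be replaced by uniform integrability of
\(|\xi_iv|^2\).  Let
\[
 \xi_i=\sqrt{1-\theta_n}\,g_i+\sqrt{\theta_nn}\,s_ie_{J_i},
 \qquad\theta_n\to0,
\]
where the standard Gaussian vectors \(g_i\), uniform signs \(s_i\), and uniform
indices \(J_i\) are all independent.  These rows are centered and isotropic,
and they inherit (R) from the \(g_i\).  Each unit marginal of the second term
has variance \(\theta_n\), so the variables \(|\xi_iv|^2\) are uniformly
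integrable.  With probability tending to one, some index is chosen at least
\(\log n/(2\log\log n)\) times.  For \(\theta_n=(\log n)^{-1/2}\), the
corresponding column forces \(\|X_{1,n}\|\to\infty\) in probability.  By
contrast, for \(\theta_n=n^{-\alpha}\) with \(0<\alpha<1/2\),
Theorem~\ref{thm:moments} applies with \(p=2/(1-\alpha)\), although the fourth
moments of the coordinates of \(\xi_i\) diverge.

The second example shows that (R) does not follow from \eqref{eq:moments}, even
for bounded entries.  There is a law of \(4\)-wise independent uniform signs
in \(\{\pm1\}^n\) with \(O(n^2)\) atoms~\cite{ABI}.  Give it to every row, and
let \(A\) project onto the span of its \(\lfloor n/2\rfloor\) heaviest atoms.
These atoms have total mass at least a constant times \(1/n\).  With
probability bounded away from zero, some row therefore has
\(\xi_iA\xi_i^*=n\), while \(\Tr A\leq n/2\).  Thus
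Corollary~\ref{cor:examples}(2) is false for \(k=4\).

\section{Subordination, inertia, and linearization}\label{sec:inputs}

For \(\cG\in M_q\otimes\mathcal A_n\) and a projection \(P\in M_n\), define
\begin{equation}\label{eq:eta}
 \eta_P(\cG)=\sum_\kappa B_\kappa\cE(\cG)B_\kappa^*\otimes P
 +\sum_\kappa B_\kappa^*\cE(P\cG)B_\kappa\otimes I_n.
\end{equation}
This matrix is additive over orthogonal projections \(P\), and it is
self-adjoint if \(\cG\) is.  It will stand in for the rows selected by \(P\).
The next lemma is an instance of the subordination phenomenon of Biane and
Voiculescu~\cite{Bia,V00}.  We prove the form that we need.

\begin{lemma}[Removing free rows]\label{lem:subordination}
Let \(Z\in M_q\otimes M_n\) be self-adjoint, and suppose that
\(Z-\Lambda(c)\) has an inverse \(\cG\).  For every projection \(P\in M_n\),
the element
\[
 \cH=Z-\eta_P(\cG)-\Lambda((1-P)c)
\]
is invertible.  Moreover, \(\|\cH^{-1}\|\leq\|\cG\|\), and
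\(\cE(A\cH^{-1})=\cE(A\cG)\) for all \(A\in M_n\).
\end{lemma}

\begin{proof}
Put \(\varphi=\tr\otimes\tau\).  Let \(\mathcal B\) be the von Neumann algebra
generated by \(M_q\otimes M_n\) and the elements \((1-P)c_\kappa\) in the
representation defined by \(\varphi\).  Let \(y\) be a word in these generators
and their adjoints.  With matrix coefficients, \eqref{eq:SD} reads
\[
 \varphi(c_\kappa w)=\sum_{w=w_1c_\kappa^*w_2}\varphi(\cE(w_1)w_2).
\]
Let \(\cG_z=(z+Z-\Lambda(c))^{-1}\).  For large \(|z|\), apply this identity
and its analogue for \(c_\kappa^*\) to the Neumann series of \(\cG_z\).  We get
\begin{align*}
 \varphi(c_\kappa\cG_zyB_\kappa P)
 &=\varphi\bigl(\cE(\cG_z)B_\kappa^*\cG_zyB_\kappa P\bigr),\\
 \varphi(c_\kappa^*P\cG_zyB_\kappa^*)
 &=\varphi\bigl(\cE(P\cG_z)B_\kappa\cG_zyB_\kappa^*\bigr).
\end{align*}
The right sides collect the splittings at letters of \(\cG_z\).  A splitting at
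a letter of \(y\) contributes zero by traciality: it has
\(w_2=(1-P)\cdots P\) in the first line and \(w_1=P\cdots(1-P)\) in the second.
Summing over \(\kappa\) gives
\[
 \varphi(\Lambda(Pc)\cG_zy)=\varphi(\eta_P(\cG_z)\cG_zy).
\]
Both sides are analytic on the connected set where \(\cG_z\) exists, so the
identity holds at \(z=0\).  Hence \(\varphi(\cH\cG y)=\varphi(y)\) for every
\(y\).  If \(E_{\mathcal B}\) is the trace-preserving conditional expectation,
this says that \(\cH E_{\mathcal B}(\cG)=1\).  Both factors are self-adjoint,
so \(\cH^{-1}=E_{\mathcal B}(\cG)\).  All the assertions follow.
\end{proof}

The following lemma is the main step.  In its application, \(N\) is one block
of rows, \(h\) is the reciprocal of the number of blocks, and \(F,F'\) are the
two terms of \eqref{eq:eta}.  The matrix \(N\) is not assumed to be small.

\begin{lemma}[One block preserves inertia]\label{lem:step}
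For every \(L\geq1\) there is \(t_0(L)\in(0,1/2)\) with the following property.
Let \(0<t\leq t_0(L)\) and \(0<h\leq t^6\).  Let \(H\) be a self-adjoint matrix
and \(\Pi\) a spectral projection of \(H\).  Suppose that \(H\) is invertible
on \(\ran(1-\Pi)\), and let \(G\) be this inverse, extended by zero.  Let \(P\)
be a projection, let \(N=PN\), and let \(F=PFP\) and \(F'\) be self-adjoint.
Assume that
\begin{gather}
 \|G\|\leq L,\qquad\|N\|\leq L,\qquad
 \|N\Pi\|\leq L\sqrt h,\qquad\|F'\|\leq Lh,\label{eq:h1}\\
 \|NGP\|\leq t^3,\qquad\|NGN^*-F\|\leq t^3,\label{eq:h2}\\
 \|\Pi N\Pi\|\leq t^3h,\qquad\|\Pi(N^*GN-F')\Pi\|\leq t^3h.\label{eq:h3}
\end{gather}
Let \(P'\leq P\) be the projection onto \(\ran(P\Pi)\), and set
\[
 H'=H-N-N^*+F+F'+t^2P'+th\Pi.
\]
Then \(n_+(H')\geq n_+(H)\).
\end{lemma}

\begin{proof}
Implied constants depend only on \(L\).  Write \(\Pi^\perp=1-\Pi\).

\smallskip
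\noindent\emph{Elimination.}
The matrix \(PGN^*=PGN^*P\) has norm at most \(t^3\).  Define
\[
 J=(1-PGN^*)^{-1}P,\qquad U=1+GN^*J.
\]
Then \(J=PJP=P+O(t^3)\), and multiplication shows that
\[
 (1-GN^*)U=1,\qquad\Pi U=\Pi,\qquad PU=J.
\]
Since \(GH=HG=\Pi^\perp\), we have
\[
 (1-NG)H(1-GN^*)=H-N\Pi^\perp-\Pi^\perp N^*+NGN^*.
\]
It follows that \(U^*H'U=H+V\), where
\[
 V=-J^*N\Pi-\Pi N^*J+J^*(F-NGN^*+t^2P')J+U^*F'U+th\Pi.
\]
In particular \(\|V\|=O(t^2)\).  For small \(t\), the compression of \(H+V\) to
\(\ran\Pi^\perp\) is therefore invertible and has the same inertia as the
compression of \(H\).  Its inverse, extended by zero, is
\(\widetilde G=G+O(t^2)\).

\smallskip
\noindent\emph{The Schur complement.}
Let \(v\in\ran\Pi\), and put \(\alpha=\|Pv\|\) and \(\beta=\sqrt h\,\|v\|\).
Then
\[
 \|Nv\|\leq L\beta,\qquad Jv=Pv+O(t^3\alpha),\qquad
 Uv=v+O(\alpha),\qquad P'Pv=Pv.
\]
The hypotheses and the inequality \(\sqrt h\leq t^3\) give
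\begin{align*}
 \langle Jv,Nv\rangle&=O(t^3\beta^2+t^3\alpha\beta),\\
 \langle Jv,(F-NGN^*+t^2P')Jv\rangle&=t^2\alpha^2+O(t^3\alpha^2),\\
 \langle Uv,F'Uv\rangle&=\langle v,F'v\rangle+O(t^3\alpha\beta).
\end{align*}
Consequently,
\begin{equation}\label{eq:first}
 \langle v,Vv\rangle
 =\langle v,F'v\rangle+t^2\alpha^2+t\beta^2+O(t^3\alpha^2+t^3\beta^2).
\end{equation}
Also \(\Pi^\perp Vv=-\Pi^\perp Nv+O(t^2\alpha+t^3\beta)\).  Using
\eqref{eq:h3} to replace \(\langle Nv,GNv\rangle\), we obtain
\begin{equation}\label{eq:second}
 \langle Vv,\widetilde GVv\rangle
 =\langle v,F'v\rangle+O(t^4\alpha^2+t^2\alpha\beta+t^2\beta^2).
\end{equation}
The Schur complement on \(\ran\Pi\) is \(\Sigma=\Pi(H+V-V\widetilde GV)\Pi\).
Subtract \eqref{eq:second} from \eqref{eq:first}, and use
\(t^2\alpha\beta\leq t^{5/2}\alpha^2+t^{3/2}\beta^2\).  This yields
\[
 \langle v,(\Sigma-H)v\rangle
 \geq(1-O(\sqrt t))(t^2\alpha^2+t\beta^2)\geq0
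\]
for small \(t\).  Hence
\[
 n_+(H')=n_+(\Pi^\perp H\Pi^\perp)+n_+(\Sigma)
 \geq n_+(\Pi^\perp H\Pi^\perp)+n_+(\Pi H\Pi)=n_+(H).\qedhere
\]
\end{proof}

Linearization was introduced into strong convergence in~\cite{HT}.  We use the
algebraic version known as Higman's trick.

\begin{lemma}[Linearization]\label{lem:linearization}
Let \(Q\) be a \(*\)-polynomial with coefficients in \(M_q\).  There are
\(*\)-polynomials \(\widehat Q,U_1,U_2\) with coefficients in some \(M_{q'}\)
such that \(\widehat Q\) has degree at most one, \(U_1\) and \(U_2\) have
polynomial inverses, and
\[
 \widehat Q-z(I_q\oplus0)=U_1\bigl((Q-z)\oplus I_{q'-q}\bigr)U_2
 \qquad(z\in\C).
\]
\end{lemma}

\begin{proof}
If \(\deg Q\geq2\), write \(Q=f+g_1g_2\), where \(g_1g_2\) is one term of top
degree and both factors have lower degree.  Then
\[
 \begin{pmatrix}f-z&-g_1\\g_2&1\end{pmatrix}
 =\begin{pmatrix}1&-g_1\\0&1\end{pmatrix}
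 \begin{pmatrix}Q-z&0\\0&1\end{pmatrix}
 \begin{pmatrix}1&0\\g_2&1\end{pmatrix}.
\]
The left side has one fewer word of that degree.  Repeat until the degree is at
most one.
\end{proof}

\section{The general criterion}\label{sec:criterion}

Until Section~\ref{sec:polynomials}, assume (R) and (S).  For a fixed integer
\(m\) and \(n\geq m\), we let \(P_1,\ldots,P_m\) be diagonal projections with
sum \(I_n\) and \(\tr P_a\leq2/m\).

\subsection{Estimates for small blocks}

\begin{lemma}[Block estimates]\label{lem:blocks}
For every \(\varepsilon>0\) there is \(\rho(\varepsilon)>0\) with the following
property.  Let \(A\in M_n\) be a contraction, and let \(\Pi,\Pi',P\in M_n\) be
projections of rank at most \(\rho(\varepsilon)n\), with \(P\) diagonal.  If
all four are deterministic, then w.h.p., for all \(\kappa,\lambda\),
\begin{align}
 \|\Pi(X_\kappa^*AX_\lambda-\delta_{\kappa\lambda}\tr A)\Pi\|
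 &\leq\varepsilon,\label{eq:b1}\\
 \|\Pi X_\kappa\Pi'\|&\leq\varepsilon,\label{eq:b2}\\
 \|PX_\kappa AP\|&\leq\varepsilon,\label{eq:b3}\\
 \|P(X_\kappa AX_\lambda^*-\delta_{\kappa\lambda}\tr A)P\|
 &\leq\varepsilon.\label{eq:b4}
\end{align}
There is also a constant \(C_0\) such that
\(\max_\kappa\|X_\kappa\|\leq C_0\) w.h.p.
\end{lemma}

\begin{proof}
Condition (S), applied to the direct sum of \(d\) copies of \(\Pi\), gives
\eqref{eq:b1}.  That estimate implies
\(\|\Pi X_\kappa\Pi'\|^2\leq\tr\Pi+\varepsilon\), which gives \eqref{eq:b2}
after decreasing \(\varepsilon\) and \(\rho\).  Taking \(\Pi=P\) and letting
\(\Pi'\) project onto \(\ran(AP)\) gives \eqref{eq:b3}.

For \eqref{eq:b4}, assume \(\varepsilon\leq1/16\).  By (R), the diagonal part
of the matrix in \eqref{eq:b4} has norm at most \(\varepsilon\) w.h.p.  To
bound its off-diagonal part \(W\), we use the decoupling device of~\cite{BT}.
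Let \(I\) be a uniformly random subset of the support of \(P\), independent of
\(\bX\), and let \(P_I\) be its coordinate projection.  Then
\[
 W=4\,\E_I\bigl[P_IX_\kappa AX_\lambda^*(P-P_I)\bigr].
\]
Let \(\Pi_I\) project onto the range of \(AX_\lambda^*(P-P_I)\).  Put
\(\theta_I=\|P_IX_\kappa\Pi_I\|\) and \(s=\max_\mu\|PX_\mu\|\), so that
\(\theta_I\leq s\).  Given \(I\), the projection \(\Pi_I\) is independent of
the rows in \(I\) and has rank at most \(\rank P\).  Conditioning in
\eqref{eq:b2} shows that \(\Prob(\theta_I>\varepsilon)\) lies in \(\cN\).  By
Markov's inequality, \(\Prob_I(\theta_I>\varepsilon)\leq\varepsilon\) w.h.p.
On that event,
\[
 \|W\|\leq4s\,\E_I\theta_I\leq4\varepsilon s(1+s).
\]
Apply this first with \(A=I_n\) and each \(\kappa=\lambda\).  We get
\(s^2\leq1+\varepsilon+4\varepsilon s(1+s)\), so \(s\leq2\) w.h.p.  For general
\(A\), the left side of \eqref{eq:b4} is then at most \(25\varepsilon\).
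Rescaling \(\varepsilon\) proves \eqref{eq:b4}.

Finally, for one sufficiently large fixed \(m\), we have
\(\|X_\kappa\|^2\leq\sum_a\|P_aX_\kappa\|^2\leq4m\) w.h.p.
\end{proof}

\subsection{Normalized traces}

\begin{proposition}[Trace convergence]\label{prop:trace}
The convergence \eqref{eq:trace} holds for every background and every \(Q\).
\end{proposition}

\begin{proof}
Let \(w\) be a word in the random matrices, the background, and their
adjoints.  We claim that
\begin{equation}\label{eq:approxSD}
 \tr(X_\kappa w)=\sum_{w=w_1X_\kappa^*w_2}\tr(w_1)\tr(w_2)+\oN.
\end{equation}
Fix \(\varepsilon>0\) and choose \(m\geq1/\varepsilon\) with
\(2/m\leq\rho(\varepsilon)\).  Let \(P=P_a\).  For a word \(u\), obtain
\(u^\circ\) by replacing every \(X_\lambda\) with \((1-P)X_\lambda\).
Telescoping gives
\begin{equation}\label{eq:telescope}
 w=w^\circ+\sum_\lambda\sum_{w=w_1X_\lambda w_2}w_1^\circ PX_\lambda w_2
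 +\sum_\lambda\sum_{w=w_1X_\lambda^*w_2}w_1^\circ X_\lambda^*Pw_2.
\end{equation}
All the words here have norms bounded w.h.p.\ by a constant independent of
\(\varepsilon\) and \(m\).  Those marked with a circle are independent of the
rows selected by \(P\).  Multiply \eqref{eq:telescope} by \(PX_\kappa\) on the
left and by \(P\) on the right, and use \eqref{eq:b3} and \eqref{eq:b4} with
conditioning.  The same expansion for \(w_1\) shows that
\(\tr w_1^\circ=\tr w_1+O(1/m)\).  Hence, w.h.p.,
\[
 \Bigl\|PX_\kappa wP-\sum_{w=w_1X_\kappa^*w_2}\tr(w_1)Pw_2P\Bigr\|
 =O(\varepsilon).
\]
The normalized trace of this difference is \(O(\varepsilon)\tr P\).  Summing
over \(a\) proves \eqref{eq:approxSD}.

Up to a cyclic rotation and an adjoint, every word containing a random letter
has the form \(X_\kappa w\).  Comparing \eqref{eq:approxSD} with
\eqref{eq:SD}, we obtain \eqref{eq:trace} for words by induction on the number
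of random letters.  The general case follows by linearity.
\end{proof}

\subsection{Spectral gaps of pencils}

Fix \(q\), the coefficients \(B_\kappa\), and \(K\geq1\).  In this subsection,
\(Z=Z_n\in M_q\otimes M_n\) is deterministic and self-adjoint, and
\begin{equation}\label{eq:gap}
 \sup_n\|Z_n\|<\infty,\qquad
 \cG=(Z-\Lambda(c))^{-1}\ \text{exists},\qquad\|\cG\|\leq K.
\end{equation}
Put \(\omega(Z)=Z-\eta_{I_n}(\cG)\).  This deterministic matrix is invertible
by Lemma~\ref{lem:subordination}.

\begin{proposition}[Inertia of a pencil]\label{prop:inertia}
Under \eqref{eq:gap}, for every \(\varepsilon>0\),
\[
 n_+(Z-\Lambda(X_n)+\varepsilon)\geq n_+(\omega(Z))\qquad\text{w.h.p.}
\]
\end{proposition}

\begin{proof}
Put \(b=\sum_\kappa\|B_\kappa\|\) and \(L=2K(1+b)^2\).  Choose
\(0<t\leq\min(t_0(L),\varepsilon/2)\), and put \(\varepsilon'=t^3/(2q^2L)\).
Fix \(m\) so large that \(h=1/m\) satisfies \(h\leq t^6\) and
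\(2h\leq\rho(\varepsilon')\).

\smallskip
\noindent\emph{The interpolation.}
Write \(P_{\leq a}=P_1+\cdots+P_a\) and \(P_{>a}=1-P_{\leq a}\).  Starting from
\(R_0=0\), define recursively
\[
 H_a=Z-\eta_{P_{>a}}(\cG)-\Lambda(P_{\leq a}X_n)+R_a,
 \qquad R_a=R_{a-1}+t^2P_a'+th\Pi_a.
\]
Here \(\Pi_a\) is the spectral projection of \(H_{a-1}\) for the interval
\((-1/(2K),1/(2K))\), and \(P_a'\) projects onto \(\ran(P_a\Pi_a)\).  The
projections \(P_a'\leq P_a\) are mutually orthogonal, so
\(0\leq R_a\leq t^2+t\leq\varepsilon\).  Thus
\[
 H_0=\omega(Z),\qquad H_m\leq Z-\Lambda(X_n)+\varepsilon.
\]
By construction, \(H_{a-1}\) depends only on the first \(a-1\) blocks of rows.
It suffices to prove, by induction on \(a\), that
\begin{equation}\label{eq:induction}
 n^{-1}\rank R_a=\oN,\qquad n_+(H_a)\geq n_+(H_{a-1})\quad\text{w.h.p.}
\end{equation}

Fix \(a\), and write \(H=H_{a-1}\), \(\Pi=\Pi_a\), and \(P=P_a\).  Let \(G\) be
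the inverse of \(H\) on \(\ran(1-\Pi)\), so that \(\|G\|\leq2K\).  Put
\(N=\sum_\kappa B_\kappa\otimes PX_\kappa\), and let \(F,F'\) be the first and
second terms of \(\eta_P(\cG)\).  Then \(H_a\) is exactly the matrix \(H'\) of
Lemma~\ref{lem:step}.

\smallskip
\noindent\emph{The bulk of the spectrum.}
Let \(\cH=Z-\eta_{P_{>a-1}}(\cG)-\Lambda(P_{\leq a-1}c)\).  The matrix
\(R_{a-1}\) has bounded norm, and \(n^{-1}\rank R_{a-1}=\oN\) by induction.
Proposition~\ref{prop:trace} therefore gives
\begin{equation}\label{eq:bulk}
 \cE(Af(H))-\cE(Af(\cH))=\oN,\qquad A\in\{I_n,P\},
\end{equation}
for every polynomial \(f\).  The norms of \(H\) and \(\cH\) are bounded w.h.p.,
so \eqref{eq:bulk} extends to continuous \(f\).

By Lemma~\ref{lem:subordination}, \(\cH\) has no spectrum in \((-1/K,1/K)\).
Take \(f\geq0\) supported in that interval and equal to one on
\([-1/(2K),1/(2K)]\).  We find that \(n^{-1}\rank\Pi=\oN\), which proves the
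first half of \eqref{eq:induction}.  Next take a continuous \(f\) with
\(f(x)=1/x\) for \(|x|\geq1/(2K)\).  Then \(f(\cH)=\cH^{-1}\), while \(f(H)-G\)
has bounded norm and rank at most \(\rank\Pi\).  Using
Lemma~\ref{lem:subordination} again, we get
\begin{equation}\label{eq:partial}
 \cE(G)-\cE(\cG)=\oN,\qquad\cE(PG)-\cE(P\cG)=\oN.
\end{equation}

\smallskip
\noindent\emph{The new block.}
Write \(G=\sum_{r,s}e_{rs}\otimes G_{rs}\), with \(e_{rs}\) the matrix units of
\(M_q\).  The \(G_{rs}\) have norm at most \(2K\) and are independent of block
\(a\).  Conditioning in \eqref{eq:b3} and \eqref{eq:b4} gives, w.h.p.,
\(\|N\|\leq2b\) and
\[
 \|NGP\|\leq2Kq^2b\varepsilon',\qquad
 \Bigl\|NGN^*-\sum_\kappa B_\kappa\cE(G)B_\kappa^*\otimes P\Bigr\|
 \leq2Kq^2b^2\varepsilon'.
\]
Both right sides are at most \(t^3/2\).  With \eqref{eq:partial}, this proves
\eqref{eq:h2}.

Let \(\Pi_0\in M_n\) project onto the span of the \(q\) components of all
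vectors in \(\ran\Pi\).  Then \(\Pi\leq I_q\otimes\Pi_0\) and
\(\rank\Pi_0\leq q\rank\Pi\).  This projection is independent of block \(a\),
and \(n^{-1}\rank\Pi_0=\oN\).  We may thus use Lemma~\ref{lem:blocks} for it
with any fixed tolerance, while \(m\) stays fixed.  Apply \eqref{eq:b2} to the
projection onto \(\ran(P\Pi_0)\) and to \(\Pi_0\), and apply \eqref{eq:b1} to
\(PAP\) for \(A\in\{I_n,G_{rs}\}\).  This gives
\[
 \Pi_0PX_\kappa\Pi_0=\oN,\qquad
 \Pi_0\bigl(X_\kappa^*PAPX_\lambda-\delta_{\kappa\lambda}\tr(PA)\bigr)\Pi_0
 =\oN.
\]
Together with \eqref{eq:partial}, these estimates show that both norms in
\eqref{eq:h3} are \(\oN\).  The case \(A=I_n\) also gives
\(\|N\Pi\|\leq b\sqrt{3h}\) w.h.p.  Finally,
\(\|\cE(P\cG)\|=\|\cE(P\cG P)\|\leq K\tr P\), so \(\|F'\|\leq2Kb^2h\).  Thus
\eqref{eq:h1}--\eqref{eq:h3} hold w.h.p., and Lemma~\ref{lem:step} proves the
second half of \eqref{eq:induction}.
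\end{proof}

\begin{proposition}[Persistence of a gap]\label{prop:gap}
Under \eqref{eq:gap}, w.h.p.\ the matrix \(Z-\Lambda(X_n)\) is invertible and
its inverse has norm at most \(4K\).
\end{proposition}

\begin{proof}
Put \(\gamma=1/(2K)\).  For real \(|s|\leq\gamma\), the matrix \(Z+s\) satisfies
\eqref{eq:gap} with \(2K\) in place of \(K\).  The matrices \(\omega(Z+s)\) are
invertible and depend continuously on \(s\).  Hence \(\nu=n_+(\omega(Z+s))\)
does not depend on \(s\).

Apply Proposition~\ref{prop:inertia} to \(Z-\gamma\) with
\(\varepsilon=\gamma/2\).  It shows that w.h.p.\ \(Z-\Lambda(X_n)\) has at
least \(\nu\) eigenvalues above \(\gamma/2\).  Now apply it to \(-Z-\gamma\)
with coefficients \(-B_\kappa\).  The deterministic matrix for this pencil is
\(-\omega(Z+\gamma)\), so w.h.p.\ \(Z-\Lambda(X_n)\) has at least \(qn-\nu\)
eigenvalues below \(-\gamma/2\).  This accounts for all \(qn\) eigenvalues.
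\end{proof}

\subsection{Polynomials and the converse}\label{sec:polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(3) implies (1).}
By Proposition~\ref{prop:trace}, only \eqref{eq:inclusion} remains.  Fix
\(Q=Q^*\) and \(\varepsilon>0\).  Choose \(C\) such that
\(\|Q(c,D_n)\|+\varepsilon\leq C\) for all \(n\) and \(\|Q(X_n,D_n)\|\leq C\)
w.h.p.  Let \(\Omega_n\) be the set of points of \([-C,C]\) at distance at
least \(\varepsilon\) from \(\spn Q(c,D_n)\).

Take any deterministic sequence \(z\in\Omega_n\), and put
\(\widehat Q_z=\widehat Q-z(I_q\oplus0)\).  By Lemma~\ref{lem:linearization},
\(\widehat Q_z(c,D_n)\) has an inverse of norm at most some \(K\geq1\)
independent of \(n\) and \(z\).  The pencil
\[
 \begin{pmatrix}0&\widehat Q_z(x,D_n)\\\widehat Q_z(x,D_n)^*&0\end{pmatrix}
\]
has the form \(Z-\Lambda(x)\) with fixed \(B_\kappa\), and it satisfies
\eqref{eq:gap}.  Proposition~\ref{prop:gap}, Lemma~\ref{lem:linearization}, and
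the bound \(\|X_\kappa\|\leq C_0\) now give
\[
 \|(Q(X_n,D_n)-z)^{-1}\|\leq K'\qquad\text{w.h.p.},
\]
with \(K'\) independent of the sequence \(z\).  Apply this at the points of a
\(1/(2K')\)-net in \(\Omega_n\), whose size is bounded in \(n\).  Then
w.h.p.\ no eigenvalue of \(Q(X_n,D_n)\) lies in \(\Omega_n\).

\smallskip
\noindent\emph{(1) implies (2).}
Apply \eqref{eq:inclusion} to \(Q^*Q\).

\smallskip
\noindent\emph{(2) implies (3).}
For a projection \(\Pi\in M_n\), \eqref{eq:fock} gives
\(\|\ell_j^*\Pi\|=\sqrt{\tr\Pi}\).  Thus \(c_\kappa\Pi\) and \(c_\kappa^*\Pi\)
are within \(\sqrt{\tr\Pi}\) of \(\ell_\kappa\Pi\) and \(\ell_{d+\kappa}\Pi\),
respectively.  For a contraction \(A\), it follows that both
\[
 \Pi(c_\kappa^*Ac_\lambda-\delta_{\kappa\lambda}\tr A)\Pi
 \quad\text{and}\quad
 \Pi(c_\kappa Ac_\lambda^*-\delta_{\kappa\lambda}\tr A)\Pi
\]
have norm at most \(3\sqrt{\tr\Pi}\).  By (2), with background
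\((\Pi,A,\tr(A)I_n)\), the same bounds hold for \(X_n\) up to \(\oN\).

A subspace of \(\C^{dn}\) of dimension at most \(\rho n\) lies in
\((\ran\Pi)^d\) for some \(\Pi\) with \(\tr\Pi\leq d\rho\).  The first bound
therefore gives (S).  Apply the second with \(\Pi=P_1,\ldots,P_m\).  All
diagonal entries of \(X_\kappa AX_\lambda^*-\delta_{\kappa\lambda}\tr A\) are
then at most \(3\sqrt{2/m}+\oN\) in modulus, for every \(m\).  Summing over the
\(d^2\) blocks of a contraction in \(M_{dn}\) gives (R).
\end{proof}

\section{Removal of the subspace condition}\label{sec:removal}

We use the following result, which is the isotropic case
of~\cite[Theorem~1]{Tik}.

\begin{theorem}[Tikhomirov's covariance estimate]\label{thm:tik}
Let \(p>2\), \(M\geq1\), and \(n\geq2k\).  Let \(Y_1,\ldots,Y_n\) be i.i.d.\
centered isotropic vectors in \(\mathbb R^k\) with
\(\E|\langle Y_1,u\rangle|^p\leq M\) for all unit vectors \(u\).  With
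probability at least \(1-1/k\),
\[
 \Bigl\|\frac1n\sum_jY_jY_j^{\mathsf T}-I_k\Bigr\|
 \leq C_{p,M}\biggl(\frac{\max_j\|Y_j\|^2}n
 +\Bigl(\frac kn\Bigr)^{1-2/p}\log^4\frac nk
 +\Bigl(\frac kn\Bigr)^{1-2/\min(p,4)}\biggr).
\]
\end{theorem}

\begin{lemma}[Truncation on a small subspace]\label{lem:tail}
Assume \eqref{eq:moments} and \textup{(R)}.  Let \(0<\varepsilon<1\), and let
\(T\geq1\) satisfy \(MT^{2-p}\leq\varepsilon^2\).  The following holds for all
\(\rho>0\) small enough in terms of \(\varepsilon,T,p,M\).  Let
\(\mathcal W\subseteq\C^{dn}\) be a deterministic subspace of dimension
\(r=\lfloor\rho n\rfloor\), and let \(\mathcal V\) be a deterministic set of at
most \(9^{2r}\) unit vectors in \(\mathcal W\).  Then
\[
 \max_{v\in\mathcal V}\frac1n\sum_{i=1}^n(|\xi_iv|^2-T^2)_+
 \leq13\varepsilon^2\qquad\text{w.h.p.}
\]
\end{lemma}

\begin{proof}
For \(I\subseteq[n]=\{1,\ldots,n\}\), let \(\Phi_I\) be the displayed maximum
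with the sum restricted to \(I\).  It is increasing and subadditive in \(I\).
Let \(\Pi\) project onto \(\mathcal W\), and put
\[
 \pi_n=\sum_{i=1}^n\Prob(\|\xi_i\Pi\|^2>2\rho n).
\]
By independence, the union of these events has probability at least
\(1-e^{-\pi_n}\).  Condition (R) with \(A=\Pi\) therefore shows that
\((\pi_n)\in\cN\).

\smallskip
\noindent\emph{An i.i.d.\ sample.}
Draw independent uniform labels \(i_1,\ldots,i_n\in[n]\).  Given the labels,
draw independent vectors \(y_j\) with the laws of \(\xi_{i_j}\).  The \(y_j\)
are i.i.d.\ and satisfy \eqref{eq:moments}.  Multiply each by an independent
uniform phase and take coordinates in an orthonormal basis of \(\mathcal W\).
The real and imaginary parts, multiplied by \(\sqrt2\), form centered isotropic
vectors in \(\mathbb R^{2r}\).  Their marginal moments of order \(p\) are at
most \(2^{p/2}M\).  Their squared norms are all at most \(4\rho n\), except
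with probability at most \(\pi_n\).  For small \(\rho\),
Theorem~\ref{thm:tik} gives
\[
 \max_{v\in\mathcal V}\frac1n\sum_j|y_jv|^2\leq1+\varepsilon^2
\]
with failure probability at most \(\pi_n+1/(2r)\).  On the other hand,
\(\E\min(|y_jv|^2,T^2)\geq1-\varepsilon^2\).  By Hoeffding's inequality,
\[
 \min_{v\in\mathcal V}\frac1n\sum_j\min(|y_jv|^2,T^2)\geq1-2\varepsilon^2
\]
with failure probability at most \(9^{2r}e^{-2\varepsilon^4n/T^4}\), which is
exponentially small for small \(\rho\).  Subtracting, we get
\begin{equation}\label{eq:sample}
 \Prob\Bigl(\max_{v\in\mathcal V}\frac1n\sum_j(|y_jv|^2-T^2)_+
 >3\varepsilon^2\Bigr)=O(\pi_n+1/n).
\end{equation}

\smallskip
\noindent\emph{Return to the original rows.}
The number of distinct labels has mean at least \((1-e^{-1})n\).  By the
bounded differences inequality, it is at least \(\lceil n/2\rceil\) outside an
event of exponentially small probability.  Conditionally on this, the first
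\(\lceil n/2\rceil\) distinct labels form a uniformly random set \(I\) of that
size.  The vectors at their first occurrences have the law of
\((\xi_i)_{i\in I}\), with \(I\) independent of the rows.  By
\eqref{eq:sample}, \(\Prob(\Phi_I>3\varepsilon^2)=O(\pi_n+1/n)\).  Two such
random sets can be coupled so that they cover \([n]\).  Hence
\[
 \Prob(\Phi_{[n]}>6\varepsilon^2)=O(\pi_n+1/n).
\]

\smallskip
\noindent\emph{Squaring the error probability.}
We use the stopping argument of Hoffmann-J\o rgensen.  Assume
\(2\rho\leq\varepsilon^2\), and let \(k\) be the first index with
\(\Phi_{[k]}>6\varepsilon^2\).  If \(\|\xi_i\Pi\|^2\leq2\rho n\) for all \(i\),
then \(\Phi_{[k]}\leq7\varepsilon^2\).  In that case
\(\Phi_{[n]}>13\varepsilon^2\) forces
\(\Phi_{[n]\setminus[k]}>6\varepsilon^2\).  Summing over the values of \(k\)
and using independence gives
\[
 \Prob(\Phi_{[n]}>13\varepsilon^2)
 \leq\pi_n+\Prob(\Phi_{[n]}>6\varepsilon^2)^2=O(\pi_n+n^{-2}).
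\]
This sequence lies in \(\cN\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
By Theorem~\ref{thm:main}, it suffices to deduce (S) from (R).  Take
\(\varepsilon,T,\rho\) as in Lemma~\ref{lem:tail}.  We may enlarge the range
\(\mathcal W\) of the projection \(\Pi\) in (S) to dimension
\(r=\lfloor\rho n\rfloor\).  Let \(\mathcal V\) be a \(1/4\)-net of its unit
sphere with at most \(9^{2r}\) points.  Suppose first that \(0\leq A\leq I_n\).

Put \(\psi(z)=z\min(1,T/|z|)\).  For \(v\in\mathcal V\), define \(w_v\in\C^n\)
by
\[
 w_v(i)=n^{-1/2}\bigl(\psi(\xi_iv)-\E\psi(\xi_iv)\bigr).
\]
Since \(|z-\psi(z)|^2\leq(|z|^2-T^2)_+\), \eqref{eq:moments} gives
\(|\E\psi(\xi_iv)|\leq\varepsilon\) and
\(\E\|\bX v-w_v\|^2\leq\varepsilon^2\).  Lemma~\ref{lem:tail} gives
\[
 \max_{v\in\mathcal V}\|\bX v-w_v\|\leq(\sqrt{13}+1)\varepsilon
 \leq5\varepsilon\qquad\text{w.h.p.}
\]
The rows are independent, centered, and isotropic, so
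\(\E\|A^{1/2}\bX v\|^2=\tr A\).  Hence
\(\sigma_v=(\E\|A^{1/2}w_v\|^2)^{1/2}\) is within \(\varepsilon\) of
\(\sqrt{\tr A}\).

The coordinates of \(w_v\) are independent and bounded by \(2T/\sqrt n\), and
\(w\mapsto\|A^{1/2}w\|\) is convex and \(1\)-Lipschitz.  Talagrand's
inequality~\cite[Theorem~2.1.13]{Tao} gives, with a universal constant \(C\),
\[
 \Prob\bigl(\bigl|\|A^{1/2}w_v\|-\sigma_v\bigr|>\varepsilon\bigr)
 \leq Ce^{-\varepsilon^2n/(CT^2)}.
\]
If \(\rho\) was chosen small enough, we may take a union bound over
\(\mathcal V\).  Then w.h.p.\
\(\bigl|\|A^{1/2}\bX v\|-\sqrt{\tr A}\bigr|\leq7\varepsilon\) for all
\(v\in\mathcal V\), and so
\[
 \|\Pi(\bX^*A\bX-\tr A)\Pi\|
 \leq2\max_{v\in\mathcal V}\bigl|\|A^{1/2}\bX v\|^2-\tr A\bigr|
 \leq126\varepsilon.
\]
Every contraction is a combination of four positive contractions with
coefficients of modulus one.  Since \(\varepsilon\) is arbitrary, (S) follows.
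\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Adjoining a free semicircular family preserves strong convergence, by
Shlyakhtenko's appendix to~\cite{Male}.  Thus \((c,D_n)\) converges strongly to
\((c,D)\).  This extends to matrix coefficients because injective
\(*\)-homomorphisms are completely isometric.  The trace limit now follows from
\eqref{eq:trace}, and the upper norm bound from \eqref{eq:inclusion} for
\(Q^*Q\).  For the lower bound, use the trace limit for \((Q^*Q)^k\) and let
\(k\to\infty\), recalling that the limiting trace is faithful.  If
\(\cN=\ell^1\), apply the Borel--Cantelli lemma to the countably many
polynomials with complex rational coefficients.  On the resulting event the
matrices have bounded norms, so the limits extend to all coefficients.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In both cases \eqref{eq:moments} holds with \(p=4\), so we only check (R).

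For an isotropic log-concave vector \(Y\in\mathbb R^k\), Gu\'edon and
Milman~\cite[Theorem~1.1]{GM} proved that
\[
 \Prob\bigl(\bigl|\|Y\|-\sqrt k\bigr|\geq u\sqrt k\bigr)
 \leq C\exp(-\sqrt k\,u^3/C),\qquad0<u\leq1.
\]
Marginals of log-concave laws are log-concave.  This gives (R), with
\(\cN=\ell^1\), for real projections of rank at least \(dn/2\).  Subtraction
from the identity gives it for all real projections.  A real symmetric
contraction is within \(\varepsilon\) in norm of a combination of
\(O(1/\varepsilon)\) such projections with bounded coefficients, so (R) holds
for it too.  The rows are real, so the general case reduces to this one.

For \(k\)-wise independent signs with \(k\in\{8,12\}\), the moment
\(\E|\xi_iA\xi_i^*-\Tr A|^{k/2}\) has the same value as for independent signs.
By hypercontractivity it is \(O((\Tr A^*A)^{k/4})=O(n^{k/4})\).  Markov's
inequality and a union bound over the rows give a failure probability
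\(O(n^{1-k/4})\) in (R).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
We use the truncation of Yin, Bai and Krishnaiah~\cite{YBK}.  The fourth moment
gives \(\sum_nn\,\Prob(\|\zeta\|>\varepsilon\sqrt n)<\infty\) for every
\(\varepsilon>0\).  Hence \(\max_{i,j\leq n}\|\zeta_{ij}\|=o(\sqrt n)\) almost
surely.  There are therefore deterministic numbers \(u_n=o(\sqrt n)\), with
\(u_n\geq n^{1/4}\), that almost surely bound this maximum for large \(n\).

Let \(\mu_n\) and \(\Gamma_n\) be the mean and covariance of
\(\zeta\mathbf1_{\{\|\zeta\|\leq u_n\}}\).  Then \(\Gamma_n\to I_d\) and
\(\sqrt n\,\|\mu_n\|=O(\sqrt n\,u_n^{-3})\to0\).  For large \(n\), form
\(\widetilde X_n\) from the entries
\[
 \widetilde\zeta_{ij}
 =\bigl(\zeta_{ij}\mathbf1_{\{\|\zeta_{ij}\|\leq u_n\}}-\mu_n\bigr)
 \Gamma_n^{-1/2}.
\]
If \(\widetilde X_n\) is almost surely bounded, then
\(\max_\kappa\|X_{\kappa,n}-\widetilde X_{\kappa,n}\|\to0\) almost surely.  It
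thus suffices to show that \(\widetilde X_n\) is strongly circular with
\(\cN=\ell^1\).  The new entries have norm \(O(u_n)\), fourth moments \(O(1)\),
and sixth moments \(O(n)\).  In particular, \eqref{eq:moments} holds with
\(p=4\).

To check (R), let \(\xi\) be one unnormalized row and split a contraction \(A\)
into \(d\times d\) blocks indexed by the entries of that row.  The diagonal
blocks contribute to \(\xi A\xi^*-\Tr A\) a sum of independent centered terms
of size \(O(u_n^2)\) and total variance \(O(n)\).  By Bennett's inequality, its
modulus exceeds \(\varepsilon n\) with probability at most
\[
 4\bigl(C/(\varepsilon u_n^2)\bigr)^{\varepsilon n/(Cu_n^2)}=O(n^{-3}).
\]
By decoupling (see~\cite[Section~6.1]{Ver}), the sixth moment of the
off-diagonal contribution is at most \(4^6\,\E|\xi w|^6\).  Here
\(w=A(\xi')^*\), with \(\xi'\) an independent copy of \(\xi\).  Rosenthal's
inequality gives \(\E\|w\|^6\leq\E\|\xi'\|^6=O(n^3)\) and \(\E|w_j|^6=O(n)\)
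for each coordinate.  Applied conditionally on \(w\), it gives
\[
 \E|\xi w|^6\leq C\Bigl(\E\|w\|^6+n\sum_j\E|w_j|^6\Bigr)=O(n^3).
\]
This contribution therefore also exceeds \(\varepsilon n\) in modulus with
probability \(O(n^{-3})\).  A union bound over the \(n\) rows proves (R) with
\(\cN=\ell^1\), and Theorem~\ref{thm:moments} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

For independent rows, Theorem~\ref{thm:main} says that a failure of strong
circularity can always be seen in degree two, provided that deterministic
matrices are allowed in the test.  Under \eqref{eq:moments}, it can be seen in
the values of one quadratic form on the individual rows.  For i.i.d.\ entries,
the fourth moment is what makes this row condition hold after truncation.

The necessity statements concern all bounded backgrounds.  We do not claim that
(R) and (S) are necessary for strong convergence of \(X_n\) alone.  For an
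arbitrary bounded background we prove one spectral inclusion; two-sided norm
convergence is proved when the background converges strongly with a faithful
limiting trace.  The number of matrices, the polynomial, and the coefficient
size are fixed, and we obtain no rate.  Results with growing coefficient size,
such as those of~\cite{CGvH} for Gaussian matrices, go in a different
direction.

The inertia argument conditions each block only on earlier blocks.  The proofs
of Lemma~\ref{lem:blocks} and Proposition~\ref{prop:trace} use the full
independence of the rows.  It would be interesting to replace that independence
by a martingale hypothesis, and to allow each row its own covariance.

\end{document}
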